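# The Minimax Trade-off for Learning from Observed and Generated Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary classification when each example is observed in one of $V$ views and the other views are generated imperfectly, for instance by machine translation. Amini, Usunier and Goutte bounded the error of two strategies: one ignores the generated views, and the other trusts them and pays a bias $\eta$. We give a single learner that satisfies both of their bounds, with the same constants and without knowing $\eta$. With $m$ examples and classes of VC dimension $d$, its excess error at constant confidence is also of order at most
$$\sqrt{\frac{\epsilon^* d}{m}}+\frac dm+\min\Big\{\eta_+,\ \sqrt{\frac{\rho\ln(e\epsilon^*/\rho)\,Vd}{m}}+\frac{Vd}{m}\Big\}.$$
Here $\epsilon^*$ is the best error achievable on the observed views, and $\rho$, capped at $\epsilon^*$, is the rate at which view generation alters the best decision. A matching lower bound shows that this is the minimax rate, up to universal constants, in all parameter regimes. The gain over the better of the two earlier strategies can be a factor of order $\sqrt{V/\ln V}$.

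## 1 Introduction

We study how much a learner can gain from views that were generated rather than observed. The typical case is a multilingual collection in which each document exists in one language and a translation system supplies the others.

Amini, Usunier and Goutte [1] formalized this problem. Their main theorem bounds the error of a baseline that learns each view separately, and of a Gibbs classifier that uses all views. Comparing the two bounds gives a rule for choosing a strategy. The rule depends on an unknown bias, comes with no lower bound, and discards biased views once the sample is large. Later multi-view analyses such as [12] address a different question, the balance between accuracy and diversity in a vote. The strongest guarantee we know for the problem of [1] follows from running, inside each strategy, the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy [19], which completed the work of [13, 2].

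We make two contributions. The first is a learner that retains both bounds of [1] and improves on the guarantee derived from [19]. In its leading term, the number of views is charged only on the decisions that view generation alters. The second is a lower bound that matches this result in every parameter, including a logarithmic factor. For smooth and strongly convex losses, Chen et al. [6] showed that choosing between pooled and separate training is minimax optimal. In our setting such a choice is optimal when only the bias is constrained, and can be far from optimal otherwise.

Sections 2 and 3 give the framework and the learning strategies. Section 4 states the new trade-off and Section 5 its optimality. Section 6 compares the strategies on an example. All proofs are in the supplementary material that follows the references.

## 2 Framework and Definitions

This section recalls the setting of [1] and introduces the quantities in our bounds.

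### 2.1 Views and Classifiers

An example is a pair $(\mathbf x,y)$ with $y\in\{0,1\}$, drawn from an unknown distribution $P$. Exactly one view of $\mathbf x=(x^1,\dots,x^V)$ is observed, and $o(\mathbf x)$ denotes its index. Known functions $\Psi_{v\to v'}:\mathcal X_v\to\mathcal X_{v'}$ fill in the others, which gives the completed observation $(\underline x^1,\dots,\underline x^V)$.

Each view has a class $\mathcal H_v$ of functions $\mathcal X_v\to\{0,1\}$. Tuples $h,g\in\mathcal H=\prod_v\mathcal H_v$ define the baseline and Gibbs classifiers
$$c^b_h(\mathbf x)=h_{o(\mathbf x)}(x^{o(\mathbf x)}),\qquad c^{mg}_g(\mathbf x)=\frac1V\sum_{v=1}^V g_v(\underline x^v).$$
When the VC dimensions are finite, $d_v\ge1$ is an integer bounding that of $\mathcal H_v$. We put $D=\sum_v d_v$ and $d=D/V$. The baseline classifiers form a class of VC dimension at most $D$.

### 2.2 Learning objective

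A stochastic classifier $c$ takes values in $[0,1]$. Its loss is $\ell(c)=|c(\mathbf x)-y|$, which is affine in $c$, and its error is $\epsilon(c)=\mathbb E\,\ell(c)$. A learner receives a sample $\mathcal S$ of $m$ i.i.d. examples and may output any stochastic classifier. As in [19], we take data-dependent quantities to be measurable and infima over classes to be attained. The benchmark and the bias of [1] are
$$\epsilon^*=\min_h\epsilon(c^b_h),\qquad \eta=\min_g\epsilon(c^{mg}_g)-\epsilon^*.$$
We add a second measure of the quality of the generated views:
$$\rho(h,g)=\mathbb E\,|c^b_h-c^{mg}_g|=\frac1V\sum_vP\big(g_v(\underline x^v)\ne c^b_h(\mathbf x)\big),\qquad \rho=\min\{\rho(h,g):\epsilon(c^b_h)=\epsilon^*\}.$$
Thus $\rho$ measures how often the best decision on an original document cannot be reproduced in a randomly chosen language. We always have $\eta\le\rho\le1$.

Let $\psi(u)=u\ln(e/u)$ on $(0,1]$, with $\psi(0)=0$ and $\psi(u)=1$ for $u\ge1$. Let $\varphi(r,L)=L\psi(r/L)$, with $\varphi(r,0)=0$. So $\varphi(r,L)$ equals $r\ln(eL/r)$ for $0<r\le L$, and equals $L$ for $r\ge L$. Both functions are concave and nondecreasing in each argument. Our rates are built from
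$$\Delta(L)=\sqrt{\frac{L(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m},\qquad \Gamma(r,L)=\sqrt{\frac{\varphi(r,L)\,Vd}{m}}+\frac{Vd}{m}.$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\eta_+=\max\{\eta,0\}$.

## 3 Supervised Learning Strategies

We use four strategies. The first two are those analyzed in [1]. Hats on $\epsilon$ and $\rho$ denote empirical averages.

- **Baseline:** Each $h_v$ minimizes the empirical error on $\mathcal S^v$, the $m_v$ examples observed in view $v$. The output is $c^b_h$.

- **Multi-view Gibbs Classifier:** Each $g_v$ minimizes the empirical error on $\underline{\mathcal S}^v$, the $v$-th view of all $m$ completed examples. The output is $c^{mg}_g$.

- **Agreement-Penalized Baseline:** On $N$ examples, and for a universal constant $K_1$, we minimize over pairs $(h,g)$
$$\hat\epsilon(c^b_h)+K_1\sqrt{D\,\psi(\hat\rho(h,g))/N}\tag{1}$$
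and output $c^b_h$. Generated views enter only through the penalty. Regularizing by agreement is a classical idea [16, 9], as is shrinking related tasks toward a common model [8].

- **Gated Classifier:** We learn a preliminary classifier $f_0$ and a gate $q(\mathbf x)\in[0,1]$ of small mean, outside of which $f_0$ is nearly as good as the best baseline classifier. We then solve (1) on fresh examples, each kept with probability $q(\mathbf x)$, and output $(1-q)f_0+q\,c^b_h$.

The idea of isolating a small region and learning on it separately is due to Hanneke, Larsen and Zhivotovskiy [13], with roots in [5]; see also [14]. Our gate is built differently. It combines the enumeration of labelings used in [15] with a specialists algorithm [10] in the second-order form of [11]. Specialists were used for guarantees on subsets of the input space in [20].

## 4 The trade-off beyond the ERM principle

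We can now state our main result. Let $\hat{\mathcal R}_n(\mathcal F,(z_i))=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(z_i)$ be the empirical Rademacher complexity. This is no larger than the version in [3]. Put
$$R^b=\sum_v\frac{m_v}{m}\hat{\mathcal R}_{m_v}(\ell\circ\mathcal H_v,\mathcal S^v),\qquad R^{mg}=\frac1V\sum_v\hat{\mathcal R}_m(\ell\circ\mathcal H_v,\underline{\mathcal S}^v).$$

**Theorem 1** *There is a universal constant $C$ with the following property. Fix the classes, the generating functions, $m\ge1$ and $0<\delta<1$. There is a randomized learner whose output $\hat c$ satisfies, for every $P$, each of the following bounds with probability at least $1-\delta$.*

**Baseline bound:**
$$\epsilon(\hat c)\le\epsilon^*+2R^b+6\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{2}$$

**Multi-view Gibbs bound:**
$$\epsilon(\hat c)\le\epsilon^*+2R^{mg}+6\sqrt{\frac{\ln(2/\delta)}{2m}}+\eta.\tag{3}$$

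**Agreement bound:** *if the VC dimensions are finite,*
$$\epsilon(\hat c)\le\epsilon^*+\kappa+C\Delta(\epsilon^*+\kappa),\qquad\text{where }\kappa=\min\{\eta,\ C\,\Gamma(\rho,\epsilon^*)\}.\tag{4}$$

Bounds (2) and (3) are those of [1, Theorem 1], where they hold for two different classifiers. The main improvement is (4). Since $\Delta(\epsilon^*+\kappa)\le2\Delta(\epsilon^*)+\kappa_+$, it implies
$$\epsilon(\hat c)-\epsilon^*\lesssim\Delta(\epsilon^*)+\min\{\eta_+,\Gamma(\rho,\epsilon^*)\}.\tag{5}$$
The learner knows none of $\epsilon^*$, $\eta$ and $\rho$.

For comparison, running the learner of [19] in each of the first two strategies and choosing by validation gives an excess error of order
$$\Delta(\epsilon^*)+\min\Big\{\eta_+,\sqrt{\frac{\epsilon^*Vd}{m}}+\frac{Vd}{m}\Big\}.\tag{6}$$
Bound (5) replaces $\epsilon^*$ inside this minimum by $\varphi(\rho,\epsilon^*)$, which is never larger and vanishes with $\rho$.

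Orders of magnitude show what this changes. Fix $\eta>0$, $\epsilon^*>0$ and $\delta$, and let $m$ grow. Bound (6) settles at $\sqrt{\epsilon^*Vd/m}$, as if no views had been generated. Bound (5) settles at $\sqrt{\epsilon^*V_{\rm eff}\,d/m}$, where $V_{\rm eff}=1+V\psi(\rho/\epsilon^*)$. In other words:

*With generated views, learning $V$ views costs only as much as learning $1+V\psi(\rho/\epsilon^*)$ views separately, and no bias remains.*

## 5 Optimality of the trade-off

We next show that (5) cannot be improved. Let every $\mathcal X_v$ be $\{0\}\cup(\{1,\dots,d\}\times\mathbb N)$, and let every $\Psi_{v\to v'}$ be the identity. Call $\{i\}\times\mathbb N$ a *row*. Let $\mathcal N_d$ consist of the binary functions that vanish at $0$ and equal $1$ at most once in each row. Its VC dimension is $d$.

**Theorem 2** *There is a universal $c_0>0$ with the following property. Suppose that $\mathcal H_v\supseteq\mathcal N_d$ for all $v$. Let $m\ge1$, $0<\delta\le1/20$ and $L,\eta_0,\rho_0\in[0,1]$. For every randomized learner there is a distribution with $\epsilon^*\le L$, $\eta\le\eta_0$ and $\rho\le\rho_0$ under which, with probability greater than $\delta$,*
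$$\epsilon(\hat c)-\epsilon^*\ge c_0\min\Big\{1,\ \Delta(L)+\min\{\eta_0,\rho_0,\Gamma(\rho_0,L)\}\Big\}.\tag{7}$$

Since $\eta\le\rho$, bound (5) matches (7) when $\mathcal H_v=\mathcal N_d$. The minimax excess error is therefore determined for all $V,d,m,L,\eta_0,\rho_0$ and all $\delta\le1/20$. The factor $\ln(e\epsilon^*/\rho)$ is necessary, and adapting to the unknown parameters costs only a constant. The term $\Delta(L)$ is the classical single-view lower bound [7]. Sparse classes like $\mathcal N_d$ are a known source of logarithmic factors [18, 13].

Taking $L=\rho_0=1$ and constant $\delta$ gives the rate $\sqrt{d/m}+\min\{\eta_0,\sqrt{Vd/m}\}$, capped at $1$. So the rule of [1] has the right order when only the bias is constrained.

**Linear classifiers** The rate is also exact for halfspaces, the class used in the experiments of [1]. Map the points of $\mathcal X_v$ to distinct points $(s,s^2,\dots,s^{2d})$ of $\mathbb R^{2d}$. The halfspace $\prod_i(s-s_i)^2\le0$ selects any prescribed set of at most $d$ of them. Halfspaces thus contain $\mathcal N_d$, and their VC dimension is $2d+1$.

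## 6 Comparison on an Example

The gap between (5) and (6) reflects the actual errors of the strategies. Let $V$ be even and $m=V^3$. Let $\mathcal X_v=\{\mathsf a,\mathsf b\}$, let $\mathcal H_v$ contain all four functions, and let the generating functions be identities. The observed view $v$ is uniform. Independently of $v$, the observation is $\mathsf b$ with probability $1/V$, and its label is then $v\bmod 2$. Otherwise it is $\mathsf a$, and its label is $1$ with probability $(1+\sigma/V)/2$. The unknown sign $\sigma=\pm1$ is common to all views.

**Proposition 3** *Fix any method that learns its predictions on each view $v$ from $\mathcal S^v$ alone. Consider a procedure that returns, by any rule, either the output of this method or a classifier that ignores $o(\mathbf x)$. For one of the two signs, its expected excess error is $\gtrsim1/V$. For both signs, the learner of Theorem 1 with $\delta=V^{-2}$ has expected excess error $\lesssim\sqrt{\ln V}/V^{3/2}$.*

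Gibbs classifiers and majority votes ignore $o(\mathbf x)$. Here so does the strategy of [1] that uses generated views only as training data, if ties are broken alike in all views. The proposition therefore covers all four strategies of [1] and any selection among them.

## 7 Conclusion

We gave one learner that satisfies both bounds of [1] together with a sharper agreement bound, and we showed that the latter is minimax optimal up to constants. Generated views that preserve most decisions improve the guarantee even when their bias rules out using them for prediction. The result is statistical: the learner is improper, we do not claim that it is computationally efficient, and the constant in (4) is large.

# Supplementary Material

## A Proof of Theorem 1

We first build a classifier $\tilde c$ that satisfies (4), using eight independent blocks of $n$ examples. Section A.5 then adds a test that secures (2) and (3).

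Fix $t\ge1$. The abbreviation w.h.p. means with probability at least $1-C'e^{-t}$ for a universal $C'$. Only a bounded number of such events are intersected. Statements about a block are conditional on the earlier blocks.

### A.1 Tools

We use three known results. Each concerns an arbitrary distribution and a class of VC dimension at most $k$, where $k\ge1$.

**Fact A** ([19, Theorem 1]). There is a learner, independent of $\tau$ and returning a deterministic classifier, whose error on $n$ examples is at most
$$L+C_0\Big(\sqrt{L(k+\tau)/n}+(k+\tau)/n\Big)$$
with probability at least $1-e^{-\tau}$, for every $\tau>0$. Here $L$ is the least error in the class and $C_0$ is universal. In particular, the error is $\lesssim L+(k+\tau)/n$.

**Fact B** ([17], in the form of [13, Theorem 1]). On $N$ i.i.d. points, w.h.p., the probability $p$ and the frequency $\hat p$ of every set in the class satisfy
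$$|p-\hat p|\lesssim\sqrt{\frac{k\psi(p)+tp}{N}}+\alpha_k,\qquad \alpha_k=\frac{k\ln(e+N/k)+t}{N}.$$

**Fact C** (see [4, Section 3]). In the same setting, $\mathbb E\sup|p-\hat p|\lesssim\sqrt{k/N}$.

For all $p\ge0$ we have $\psi(p)\le\psi(p+k/N)\le2(p+k/N)\ln(e+N/k)$. Hence
$$k\psi(p)/N\le2(p+\alpha_k)\alpha_k.\tag{8}$$
So Fact B gives $|p-\hat p|\lesssim\sqrt{p\alpha_k}+\alpha_k$, and therefore
$$p\lesssim\hat p+\alpha_k,\qquad\hat p\lesssim p+\alpha_k.\tag{9}$$

For a single $[0,1]$-valued variable with mean $p$ and empirical mean $\hat p$ over $n$ draws, Bernstein's inequality gives, w.h.p.,
$$|p-\hat p|\le\sqrt{2pt/n}+t/n\le p/2+2t/n.\tag{10}$$
In particular, $p/4\le\hat p\le2p$ when $p>8t/n$.

Finally, define $\beta(u)=(D\ln(e+un/D)+t)/n$. It satisfies
$$\frac{D+t}{n}\le\beta(u)\le u+\frac{D+t}{n},\qquad\text{and}\qquad u\lesssim u'+\frac{D+t}{n}\ \Longrightarrow\ \beta(u)\lesssim\beta(u').\tag{11}$$
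The implication follows from $e+un/D\lesssim(e+u'n/D)(1+t/D)$ and $D\ln(1+t/D)\le t$.

### A.2 The agreement penalty

**Lemma 4** *For a suitable universal $K_1$, let $(\hat h,\hat g)$ minimize (1) on $N\ge1$ examples from a distribution $Q$. Then w.h.p., for all $(h,g)$,*
$$\epsilon_Q(c^b_{\hat h})-\epsilon_Q(c^b_h)\lesssim\sqrt{\frac{d+t}{N}}+\sqrt{\frac{D\psi(\rho_Q(h,g))}{N}}+\alpha_D.$$

*Proof.* Write $\pi(r)=\sqrt{D\psi(r)/N}$, $\zeta=\sqrt{(d+t)/N}+\alpha_D$ and $\operatorname{dev}(c)=\epsilon_Q(c)-\hat\epsilon(c)$. The function $\pi$ is concave, nondecreasing and subadditive.

By Fact C applied to each view,
$$\mathbb E\sup_g|\operatorname{dev}(c^{mg}_g)|\lesssim\frac1V\sum_v\sqrt{d_v/N}\le\sqrt{d/N}.$$
By McDiarmid's inequality, this supremum is $\lesssim\zeta$ w.h.p.

For each $(h,g,v)$, let $U^+$ be the set of examples on which $c^b_h$ errs and $g_v(\underline x^v)$ does not. Let $U^-$ be the set where the reverse holds. Their union is the set where the two disagree; call its probability $r_v$. By Sauer's lemma, the sets $U^+$, $U^-$ and $U^+\cup U^-$, over all $(h,g,v)$, have at most $3V(ej/D)^{2D}$ traces on $j\ge D$ points. As $V\le D$, this is less than $2^j$ for $j=20D$. We may thus apply Fact B to them with $k=20D$.

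The difference between the losses of $c^b_h$ and $g_v(\underline x^v)$ is $1_{U^+}-1_{U^-}$, so its deviation is $\lesssim\pi(r_v)+\zeta$ in absolute value. Averaging over $v$ and using concavity gives
$$|\operatorname{dev}(c^b_h)-\operatorname{dev}(c^{mg}_g)|\lesssim\pi(\rho_Q(h,g))+\zeta.$$
Averaging (9) over $v$ gives $\rho_Q\lesssim\hat\rho+\alpha_D$ and $\hat\rho\lesssim\rho_Q+\alpha_D$. By (8), $\pi(\alpha_D)\le2\alpha_D$. So $\pi(\rho_Q)+\zeta$ and $\pi(\hat\rho)+\zeta$ are within a universal factor of each other.

Consequently there is a universal $K_1$ such that $|\operatorname{dev}(c^b_h)|\le K_1(\pi(\hat\rho(h,g))+\zeta)$ for all $(h,g)$. With this $K_1$ in (1),
$$\begin{aligned}\epsilon_Q(c^b_{\hat h})&\le\hat\epsilon(c^b_{\hat h})+K_1\pi(\hat\rho(\hat h,\hat g))+K_1\zeta\\&\le\hat\epsilon(c^b_h)+K_1\pi(\hat\rho(h,g))+K_1\zeta\\&\le\epsilon_Q(c^b_h)+2K_1\big(\pi(\hat\rho(h,g))+\zeta\big).\end{aligned}$$
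Replacing $\hat\rho$ by $\rho_Q$ finishes the proof. ∎

### A.3 The gate

Let $\mathcal A$ be a class of sets of observations with VC dimension at most $D$. Given a set $R$ of examples, a number $u\ge0$ and a block, define a list $\mathcal L(R,u)\subseteq\mathcal A$ as follows. If more than $2un+2t$ examples of the block lie in $R$, the list is empty. Otherwise it contains one member of $\mathcal A$ for each trace of $\mathcal A$ on the observations of those examples.

**Lemma 5** *We always have $\ln(1+|\mathcal L(R,u)|)\lesssim n\beta(u)$. If $P(R)\le u$ and $A\in\mathcal A$ is fixed, then w.h.p. the list contains a set $A'$ with*
$$P\big((\mathbf x,y)\in R,\ \mathbf x\in A\triangle A'\big)\lesssim\beta(u).$$

*Proof.* By Sauer's lemma there are at most $(e+ej/D)^D$ traces on $j$ points. With (11), this gives the size bound.

Let $j$ be the number of examples in $R$. By (10), w.h.p. $j\le2un+2t$, so the list contains a set $A'$ with the same trace as $A$. If $P(R)\le8t/n$, we are done. Otherwise (10) also gives $nP(R)/4\le j\le2un$. Given $j$, these examples are i.i.d. from $P(\cdot\mid R)$. Apply (9) to the class $\{A\triangle A'':A''\in\mathcal A\}$, which has VC dimension at most $D$. Since $A\triangle A'$ has frequency zero, w.h.p.
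$$P(\mathbf x\in A\triangle A'\mid R)\lesssim(D\ln(e+j/D)+t)/j.$$
Multiplying by $P(R)$ gives the claim. ∎

From now on, $(h^*,g^*)$ attains the minimum that defines $\rho$, and $f^*=c^b_{h^*}$.

**Lemma 6** *From six blocks, and without knowledge of $P$, one can compute a deterministic classifier $f_0$ and a $[0,1]$-valued function $q$ of the observation such that, w.h.p., either $\epsilon(f_0)\le\epsilon^*$ or*
$$\mathbb E\,q\lesssim\epsilon^*+\frac{D+t}{n}\qquad\text{and}\qquad\mathbb E\big[(1-q)(\ell(f_0)-\ell(f^*))\big]\lesssim\beta(\epsilon^*).\tag{12}$$

*Proof.* **Step 1: a preliminary classifier.** Let $f_0$ be the output of Fact A for the baseline class on block 1, and let $\lambda=\epsilon(f_0)$. Let $\hat\lambda$ be its empirical error on block 2. Put $s=2\hat\lambda+4(D+t)/n$ and $\beta=\beta(s)$. By (11), $\beta\le2s$ always. By Fact A, (10) and (11), w.h.p.
$$\lambda\le s\lesssim\epsilon^*+(D+t)/n,\qquad\beta\lesssim\beta(\epsilon^*).$$
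In the analysis we may assume $\epsilon^*<\lambda$.

Let $E$ be the set of examples on which $f_0$ errs. For a set $B$ of observations, define
$$\mu(B)=P(\mathbf x\in B,\ (\mathbf x,y)\in E),\qquad\nu(B)=P(\mathbf x\in B,\ (\mathbf x,y)\notin E).$$
The total mass of $\mu$ is $\lambda$. Let $\mathcal A=\{\{c^b_h\ne f_0\}:h\in\mathcal H\}$, which has VC dimension at most $D$, and let $A=\{f^*\ne f_0\}$. On $A$ exactly one of $f_0$ and $f^*$ errs. Hence $\nu(A)\le\epsilon^*\le s$, and for every $q$,
$$\mathbb E\big[(1-q)(\ell(f_0)-\ell(f^*))\big]=\int_A(1-q)\,d(\mu-\nu).\tag{13}$$

**Step 2: a small set containing most of the $\mu$-mass of $A$.** Form $\mathcal L_1=\mathcal L(E,s)$ on block 3. By Lemma 5, w.h.p. it contains a set $A_1$ with $\mu(A\triangle A_1)\lesssim\beta$.

Put $\theta=\beta/(2s)\le1$, and adjoin a dummy point $\star$ that lies in no member of $\mathcal A$. For each $A'\in\mathcal L_1$, transform the examples of block 4 independently:

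- an example in $E$ with $\mathbf x\in A'$ becomes $(\mathbf x,1)$;
- an example outside $E$ becomes $(\mathbf x,0)$ with probability $\theta$;
- in all other cases the example becomes $(\star,0)$.

Run the learner of Fact A for the indicators of $\mathcal A$ on the transformed block. Let $R_{A'}$ be the set of observations on which its output is $1$.

Under the transformed distribution, the indicator of a set $B$ has error at least $\mu(A'\setminus B)+\theta\nu(B)$, with equality if $\star\notin B$. For $A'=A_1$, the set $A$ therefore has error $\lesssim\beta+\theta s\lesssim\beta$. The set $A_1$ does not depend on block 4, so one application of Fact A suffices. It shows that w.h.p. $R=R_{A_1}$ satisfies $\mu(A_1\setminus R)+\theta\nu(R)\lesssim\beta$. Thus, for a universal $K_2$,
$$\mu(A\setminus R)\lesssim\beta,\qquad P(\mathbf x\in R)\le\lambda+\nu(R)\le K_2s.$$

**Step 3: reduction to a finite family.** On block 5, form
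$$\mathcal B=\big\{R_{A'}\cap A'':\ A'\in\mathcal L_1,\ A''\in\mathcal L(R_{A'}\times\{0,1\},K_2s)\big\}.$$
By Lemma 5 and (11), $\ln(1+|\mathcal B|)\lesssim n\beta$. By the same lemma, w.h.p. $\mathcal B$ contains a set $B^*=R\cap A_2$ with $P(\mathbf x\in R\cap(A\triangle A_2))\lesssim\beta$. We have
$$A\setminus B^*\subseteq(A\setminus R)\cup\big(R\cap(A\triangle A_2)\big),\qquad B^*\setminus A\subseteq R\cap(A\triangle A_2).$$
It follows that
$$\mu(A\setminus B^*)+\nu(B^*\setminus A)\lesssim\beta.\tag{14}$$

**Step 4: the weights.** Start with weights $w_0=1$ and $w_B=1$ for $B\in\mathcal B$, and read block 6 in order. Before its $i$-th example $(\mathbf x_i,y_i)$, define from the current weights
$$W_i(\mathbf x)=\sum_{B\ni\mathbf x}w_B,\qquad q_i(\mathbf x)=\frac{W_i(\mathbf x)}{w_0+W_i(\mathbf x)}.$$
Let $\omega_i=1/2$ if this example lies in $E$, and $\omega_i=-1/4$ otherwise. Update
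$$w_B\leftarrow w_B\big(1+\omega_i(1-q_i(\mathbf x_i))1_B(\mathbf x_i)\big),\qquad w_0\leftarrow w_0\big(1-\omega_iq_i(\mathbf x_i)\big).$$
The gate is $q=\frac1n\sum_iq_i$.

The weights stay positive. Their sum is constant because $(1-q_i)W_i=q_iw_0$. So no weight exceeds $1+|\mathcal B|$.

Fix one weight, with successive multipliers $1+\xi_i$. Let $a_i$ be the conditional mean of $\xi_i/(1+\xi_i)$ given the past. The conditional mean of $1/(1+\xi_i)$ is $1-a_i\le e^{-a_i}$. Hence $\prod_{i\le j}e^{a_i}/(1+\xi_i)$ is a nonnegative supermartingale that starts at $1$. By Markov's inequality, w.h.p.
$$\sum_{i=1}^na_i\le\ln(1+|\mathcal B|)+t\lesssim n\beta.\tag{15}$$
We apply (15) to two weights.

For $w_0$, the ratio $\xi_i/(1+\xi_i)$ equals $-q_i/(2-q_i)\ge-q_i$ on $E$, and $q_i/(4+q_i)\ge q_i/5$ off $E$. So $a_i\ge\frac15\int q_i\,d\nu-\lambda$. By (15), $\int q\,d\nu\lesssim\lambda+\beta$. Therefore $\mathbb E\,q\le\lambda+\int q\,d\nu\lesssim s$, which is the first claim.

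For $w_{B^*}$, put $u_i=(1-q_i)1_{B^*}$. The ratio equals $u_i/(2+u_i)\ge u_i/3$ on $E$, and $-u_i/(4-u_i)\ge-u_i/3$ off $E$. So $a_i\ge\frac13\int u_i\,d(\mu-\nu)$. By (15) and (14),
$$\int_A(1-q)\,d(\mu-\nu)\le\int_{B^*}(1-q)\,d(\mu-\nu)+\mu(A\setminus B^*)+\nu(B^*\setminus A)\lesssim\beta.$$
By (13), this is the second claim. ∎

### A.4 The agreement bound

If $m<80$, any $\tilde c$ satisfies (4) once $C\ge80$. Otherwise take $n=\lfloor m/80\rfloor$ and $t=\ln(C_1/\delta)$. The universal constant $C_1$ is chosen so that all events of Sections A.2 to A.4 hold together with probability at least $1-\delta/10$. Note that $n\gtrsim m$ and $d+t\lesssim d+\ln(1/\delta)$. We build two more candidates besides $f_0$.

**The averaged candidate.** For each $v$, run the learner of Fact A on block 1 for the class $\{\mathbf x\mapsto g_v(\underline x^v):g_v\in\mathcal H_v\}$. Let $c_1$ be the average of the $V$ outputs. The $v$-th class has VC dimension at most $d_v$, and the least errors $L_v$ of the classes average to $\epsilon^*+\eta$.

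Let $\tau_v$ be the least $\tau\ge0$ for which the bound of Fact A holds for the $v$-th output. Then $\Pr(\tau_v>\tau)\le e^{-\tau}$, so $\mathbb E\,e^{\tau_v/2}\le2$. By convexity the average $\bar\tau$ also satisfies $\mathbb E\,e^{\bar\tau/2}\le2$, so $\bar\tau\le2t$ w.h.p. By Cauchy–Schwarz, the average of $\sqrt{L_v(d_v+\tau_v)}$ is at most $\sqrt{(\epsilon^*+\eta)(d+\bar\tau)}$. Hence
$$\epsilon(c_1)-(\epsilon^*+\eta)\lesssim\Delta(\epsilon^*+\eta).\tag{16}$$

**The gated candidate.** Keep each example of block 7 independently with probability $q(\mathbf x)$. Let $\hat h$ solve (1) on the $N$ examples kept, with $\hat h$ arbitrary if $N=0$. Put $c_2=(1-q)f_0+q\,c^b_{\hat h}$ and $u=\mathbb E\,q$. Then
$$\epsilon(c_2)-\epsilon^*=\mathbb E\big[(1-q)(\ell(f_0)-\ell(f^*))\big]+\mathbb E\big[q(\ell(c^b_{\hat h})-\ell(f^*))\big].$$
Suppose that (12) holds, so that the first term is $\lesssim\beta(\epsilon^*)$. If $u\le8t/n$, the second term is at most $8t/n$. Otherwise $un/4\le N\le2un$ w.h.p. Given $N$, the examples kept are i.i.d. from $Q=qP/u$, and $\rho_Q(h^*,g^*)\le\rho/u$. The second term equals $u(\epsilon_Q(c^b_{\hat h})-\epsilon_Q(f^*))$, so by Lemma 4 it is w.h.p.
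$$\lesssim\sqrt{\frac{u(d+t)}{n}}+\sqrt{\frac{D\varphi(\rho,u)}{n}}+\beta(u).$$
Now use $u\lesssim\epsilon^*+(D+t)/n$. The function $\varphi(\rho,\cdot)$ is nondecreasing, subadditive and bounded by its argument, so $\varphi(\rho,u)\lesssim\varphi(\rho,\epsilon^*)+(D+t)/n$. With (11), we obtain in both cases of Lemma 6
$$\min\{\epsilon(f_0),\epsilon(c_2)\}-\epsilon^*\lesssim\Delta(\epsilon^*)+\Gamma(\rho,\epsilon^*)+r_0,\qquad r_0=\frac Dm\ln\Big(e+\frac{\epsilon^*m}{D}\Big).\tag{17}$$

**Removing $r_0$.** We claim that
$$\min\{\rho,r_0\}\le2\,\Gamma(\rho,\epsilon^*).\tag{18}$$
The function $\Gamma(\cdot,\epsilon^*)$ is nonnegative, concave and nondecreasing, so $\Gamma(\rho,\epsilon^*)\ge\min\{1,\rho/r_0\}\Gamma(r_0,\epsilon^*)$. It suffices to show that $\Gamma(r_0,\epsilon^*)\ge r_0/2$.

Write $a=D/m$ and $r_0=al$. If $l\le2$, then $\Gamma(r_0,\epsilon^*)\ge a\ge r_0/2$. If $l>2$, then $\epsilon^*/a=e^l-e\ge e^{l-1}$. Thus $r_0\le\epsilon^*$ and $\ln(e\epsilon^*/r_0)\ge l-\ln l\ge l/2$. This gives $\Gamma(r_0,\epsilon^*)\ge\sqrt{a\cdot al\cdot l/2}\ge r_0/2$, which proves (18).

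Take $C$ large and put $\Lambda=\epsilon^*+\kappa$. If $\kappa=\eta$, we use (16). Otherwise $\rho\ge\eta>C\,\Gamma(\rho,\epsilon^*)$, so (18) forces $r_0\le2\Gamma(\rho,\epsilon^*)$, and we use (17). In both cases the least error $\epsilon_{\min}$ among $f_0,c_1,c_2$ satisfies $\epsilon_{\min}-\Lambda\lesssim\Delta(\Lambda)$, with a constant that does not depend on $C$.

**Selection.** Let $\tilde c$ be the candidate with the least empirical error on block 8. Apply (10) to the three candidates. Its second inequality gives $\epsilon(\tilde c)\lesssim\epsilon_{\min}+t/n$. Its first inequality then gives
$$\epsilon(\tilde c)-\epsilon_{\min}\lesssim\sqrt{\epsilon_{\min}t/n}+t/n.$$
Since $\epsilon_{\min}\lesssim\Lambda+(d+t)/n$, the right side is $\lesssim\Delta(\Lambda)$. So $\tilde c$ satisfies (4) with probability at least $1-\delta/10$, and it uses at most $m/10$ examples.

### A.5 Retaining the two Rademacher bounds

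If some VC dimension is infinite, let $\tilde c$ be any fixed classifier. Put $z=\sqrt{\ln(2/\delta)/(2m)}$. For $j\in\{b,mg\}$, let $\hat c^j$ be the output of the corresponding strategy of Section 3 on all of $\mathcal S$. It minimizes $\hat\epsilon$ over $\{c^j_h:h\in\mathcal H\}$. Put
$$M_j=\hat\epsilon(\hat c^j)+2R^j,\qquad M=\min_jM_j.$$
Let $\check\epsilon$ be the empirical error of $\tilde c$ on the examples it did not use, of which there are at least $0.9m$.

*The learner outputs $\hat c=\tilde c$ if $\check\epsilon\le M+3.5z$. Otherwise it outputs a classifier $\hat c^j$ with $M_j=M$.*

Call a random variable $X$ *$a$-small* if $\mathbb E\,e^{sX}\le e^{s^2a^2/(8m)}$ for all $s\ge0$. In that case $\Pr(X>xz)\le(\delta/2)^{x^2/a^2}$ for $x>0$. By Hölder's inequality, the sum of an $a$-small and an $a'$-small variable is $(a+a')$-small, whatever their dependence.

Let $c^j_*$ minimize $\epsilon$ over $\{c^j_h\}$, and define
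$$T_j=\hat\epsilon(c^j_*)-\epsilon(c^j_*),\qquad U=\check\epsilon-\epsilon(\tilde c),\qquad Z_j=\sup_h\big(\epsilon(c^j_h)-\hat\epsilon(c^j_h)\big)-2R^j.$$
By Hoeffding's lemma, $T_j$ is $1$-small, and both $U$ and $-U$ are $1.06$-small.

Suprema over $\mathcal H$ split over the views, so $R^j$ is exactly the empirical Rademacher complexity on $\mathcal S$ of the losses of $\{c^j_h\}$. Symmetrization gives $\mathbb EZ_j\le0$. Deleting the $i$-th summand from this complexity cannot increase it, by Jensen's inequality, and decreases it by at most $\mathbb E\max\{\sigma_i,0\}/m=1/(2m)$. Replacing one example therefore changes $R^j$ by at most $1/(2m)$, and $Z_j$ by at most $2/m$. By McDiarmid's bound on the moment generating function, $Z_j$ is $2$-small.

*Proof of (4).* If the output is $\hat c^j$, then
$$\epsilon(\hat c)\le M+Z_j<\epsilon(\tilde c)+U+Z_j-3.5z.$$
Each $U+Z_j$ is $3.06$-small. Hence $\Pr(\epsilon(\hat c)>\epsilon(\tilde c))\le2(\delta/2)^{1.3}\le0.9\delta$. Adding the failure probability $\delta/10$ of $\tilde c$ gives (4).

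*Proof of (2) and (3).* Fix $j$. Since $M\le\epsilon(c^j_*)+T_j+2R^j$, whichever classifier is output satisfies
$$\epsilon(\hat c)\le\epsilon(c^j_*)+2R^j+T_j+\max\{3.5z-U,\ Z_b,\ Z_{mg}\}.$$
The variable $T_j-U$ is $2.06$-small, so it exceeds $2.5z$ with probability at most $\delta/2$. Each of $T_j+Z_b$ and $T_j+Z_{mg}$ is $3$-small, so it exceeds $6z$ with probability at most $(\delta/2)^4$. Thus $\epsilon(\hat c)\le\epsilon(c^j_*)+2R^j+6z$ with probability at least $1-\delta$. Finally, $\epsilon(c^b_*)=\epsilon^*$ and $\epsilon(c^{mg}_*)=\epsilon^*+\eta$. ∎

## B Proof of Theorem 2

We use two standard facts. For $0<\gamma\le1/2$, the Kullback–Leibler divergence between the Bernoulli laws with means $(1\pm\gamma)/2$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Also, any test between two equally likely laws with divergence at most $x$ errs with probability at least $e^{-x}/4$. This is the Bretagnolle–Huber inequality [21, Chapter 2].

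**The distributions.** Choose $M$ rows: either all $Vd$ rows of all views, or some rows of view 1. Choose an integer $K\ge2$, a mass $0<r\le1/K$ and $\gamma\in(0,1]$. Each of the first $K$ points of a chosen row is observed, in the view of that row, with probability $r/M$. The remaining mass is on the point $0$ of view 1, with label $0$.

Each chosen row has a hidden index $J$, independent and uniform on $\{1,\dots,K\}$. The label is $1$ with probability $(1+\gamma)/2$ at the $J$-th point, and with probability $(1-\gamma)/2$ at the others.

The Bayes classifier is the indicator of the hidden points. It is a baseline classifier $c^b_{h^*}$ with every $h^*_v\in\mathcal N_d$, so $\epsilon^*=Kr(1-\gamma)/2$. Taking $g=0$ shows that
$$\rho\le r,\qquad\eta\le\gamma r.$$
If only view 1 is used, taking every $g_v=h^*_1$ shows that $\rho=0$ and $\eta\le0$.

**Reduction to testing.** A row contributes $\frac{\gamma r}{M}\sum_{j\le K}|\hat c(j)-1_{j=J}|$ to the excess error, where $\hat c(j)$ is the output at its $j$-th point. Let $\hat J$ maximize $\hat c(j)$ over $j\le K$. If $\hat J\ne J$, the sum is at least $1-\hat c(J)+\hat c(\hat J)\ge1$. So the excess error is at least $\gamma rF$, where $F$ is the fraction of chosen rows with $\hat J\ne J$.

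If $\Pr(\hat J\ne J)\ge1/4$ in each row, then $\Pr(F\ge1/8)\ge1/7>\delta$. For some fixed value of the hidden indices, the excess error is then at least $\gamma r/8$ with probability greater than $\delta$. The premise holds in two cases.

*(i) $\gamma=1$, $K=2$ and $r\le M/(4m)$.* The row is absent from the sample with probability at least $1/2$. The guess is then wrong with probability $1/2$.

*(ii) $\gamma\le1/2$ and $\gamma^2\le M\ln K/(60mr)$.* Fix the indices of the other rows. Let $P_j$ be the law of the sample and the learner's coins when $J=j$. Let $P_0$ be this law when all points of the row have label mean $(1-\gamma)/2$. Then
$$\mathbb E_{P_0}\Big(\frac{dP_j}{dP_0}\Big)^2=\Big(1+\frac rM\cdot\frac{4\gamma^2}{1-\gamma^2}\Big)^m\le e^{6mr\gamma^2/M}\le K^{1/10}.$$
By Cauchy–Schwarz and concavity of the square root,
$$\frac1K\sum_jP_j(\hat J=j)\le\frac1K\sum_j\sqrt{K^{1/10}P_0(\hat J=j)}\le K^{-9/20}<\frac34.$$

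We now derive three lower bounds. Whenever a choice below gives $r=0$ or $\gamma=0$, the bound claimed from it is zero and there is nothing to prove.

**The multi-view term.** Take $M=Vd$ and put $a=M/m$. Case (i) with $r=\min\{\eta_0,\rho_0,1/2,a/4\}$ meets the three constraints. It gives an excess error $\gtrsim\min\{\eta_0,\rho_0,a\}$.

In case (ii), take
$$r=\frac{\min\{\rho_0,L\}}2,\qquad K=\Big\lfloor\frac Lr\Big\rfloor,\qquad\gamma=\min\Big\{\frac12,\frac{\eta_0}{r},\sqrt{\frac{a\ln K}{60r}}\Big\}.$$
The constraints hold again. With $x=L/\min\{\rho_0,L\}\ge1$, we have $K\ge\max\{2,x\}$, so $\ln K\ge\frac13\ln(ex)$. Hence $r\ln K\ge\varphi(\rho_0,L)/6$, and the excess error is
$$\gtrsim\min\Big\{\eta_0,\rho_0,L,\sqrt{a\varphi(\rho_0,L)}\Big\}.$$
If $L\le a$, then $\Gamma(\rho_0,L)\le2a$ and case (i) suffices. If $L>a$, then $\sqrt{a\varphi(\rho_0,L)}\le L$, so $L$ can be dropped from the last minimum. In both situations the better of the two cases gives an excess error $\gtrsim\min\{\eta_0,\rho_0,\Gamma(\rho_0,L)\}$.

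**The dimension term.** Take the $M=d$ rows of view 1. The constraints on $\eta$ and $\rho$ now hold automatically, so we may repeat the choices above with $1$ in place of $\eta_0$ and $\rho_0$. Since $\varphi(1,L)=L$, the excess error is $\gtrsim\min\{1,\sqrt{Ld/m}+d/m\}$.

**The confidence term.** Put $\tau=\ln(1/\delta)$, and take one row of view 1 with $K=2$.

With $\gamma=1$ and $r=\min\{1/4,\tau/(8m)\}$, the row is absent from the sample with probability $(1-2r)^m\ge e^{-4rm}\ge\sqrt\delta$. With $r=L/2$ and $\gamma=\min\{1/2,\sqrt{\tau/(12mr)}\}$, the divergence between the two laws of the sample is at most $6mr\gamma^2\le\tau/2$.

In both cases $\Pr(\hat J\ne J)\ge\sqrt\delta/4>\delta$, and a wrong guess costs at least $\gamma r$. The two costs are $\gtrsim\min\{1,\tau/m\}$ and $\gtrsim\min\{L,\sqrt{L\tau/m}\}$. As before, the larger is $\gtrsim\min\{1,\sqrt{L\tau/m}+\tau/m\}$.

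The largest of the three lower bounds gives (7). ∎

## C Proof of Proposition 3

The Bayes classifier is a baseline classifier, so every point contributes a nonnegative amount to the excess error. A classifier that ignores $o(\mathbf x)$ has average loss $1/2$ at $\mathsf b$, and hence excess error at least $1/(2V)$.

Let $X\le1/V$ be the excess error that the view-wise method incurs at $\mathsf a$. The laws of $\mathcal S^v$ under the two signs have divergence at most $(m/V)\cdot3/V^2=3$. For a uniformly random sign, the prediction at $\mathsf a$ in view $v$ therefore differs from the Bayes prediction with probability at least $e^{-3}/4$. Each such view costs $(1-1/V)/V^2$, so $\mathbb EX\gtrsim1/V$. The procedure has excess error at least $\min\{X,1/(2V)\}\ge X/2$. This proves the first claim.

For the second claim, $d=2$, and taking every $g_v$ equal to the Bayes rule at $\mathsf a$ gives $\rho\le1/(2V)$. With $m=V^3$ and $\delta=V^{-2}$, both $\Delta(1)$ and $\Gamma(1/(2V),1)$ are $\lesssim\sqrt{\ln V}/V^{3/2}$. The claim follows from (5), since the failure event adds at most $V^{-2}$ to the expectation. ∎
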